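# The Number of Observation Times Needed for Learning from Sequences of Samples of a Lévy Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhang, and Wu bounded the generalization error of empirical risk minimization (ERM) for $M$ independent sequences observed at $N$ fixed times. Their bound contains terms that need not vanish as $M$ grows. We study how far it can be improved when the sequences come from an unknown Lévy process on $[0,1]$ started at the origin, and the losses are bounded with semialgebraic level sets of fixed complexity. For symmetric processes, the best error over all observation times and all learning rules is $M^{-(1-3^{-N})/2}$, up to a factor $O(\sqrt{1+3^{-N}\ln M})$. With or without symmetry, $\log_3\ln M+O(1)$ observation times are necessary and sufficient for the rate $M^{-1/2}$. By comparison, for symmetric processes and time-independent losses, the empirical risk needs $\Theta(\sqrt M)$ times to approximate the expected risk at this rate, and its best reweighting needs $\Theta(\ln^2M)$. The upper bounds assume nothing about moments, densities, or jump activity.

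## 1. Introduction

Let $\mathbf z_t=(\mathbf x_t,\mathbf y_t)\in\mathbb R^d$ be an input and its output at time $t$. In the framework of Yao et al. [1], a learner sees $M$ independent paths of this process at the same $N$ times. These data are called sequences of time-dependent samples (TDS). A predictor is judged by its risk averaged over the whole time interval. The bound in [1] has a sampling term $\Phi_4$ and three terms $\Phi_1,\Phi_2,\Phi_3$ that account for the unobserved times. For an arbitrary process some such terms are unavoidable, since anything can happen between observations. It is natural to ask what remains of them for Lévy processes, one of the two models from which [1] starts.

Several lines of work are related to this question. Zhang and Tao [2] give risk bounds for ERM on one path of a Lévy process. Cai and Yuan [3] estimate a smooth mean function from paths observed at common times, where the parametric rate requires $N$ to be a power of $M$. Tu et al. [4] obtain sharp rates for linear regression on many trajectories in discrete time. Estimation of Lévy characteristics from increments is studied in [5–7], and for irregular times by Kappus [8]. The rates in these works depend on assumptions such as finite activity, moments, or the decay of the characteristic function. Duval [9] shows how long gaps between observations destroy information on the jumps. To our knowledge, no earlier result gives the best distribution-free error in the time-averaged risk for a given number of observation times.

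In this paper, we determine that error for symmetric Lévy processes and bounded semialgebraic losses, up to the square root of a logarithm. Each additional observation time divides the distance of the exponent from $1/2$ by three. The lower bound holds for every choice of times and every learning rule, already for a class of two predictors satisfying the assumptions of [1]. The upper bound uses gaps of very different lengths and recombines increments from different sequences. It extends to nonsymmetric processes at the cost of boundedly many more times.

One ingredient may be useful elsewhere. For a symmetric Lévy process, the probability of a semialgebraic set is analytic in time, with bounds that do not depend on the process (Lemma 5). The closest results are those of Arak [10] for half-lines and of Götze and Zaitsev [11] for convex polyhedra, which bound distances between convolution powers and related laws. Our proof uses a different method.

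Section 2 sets up the problem and states the results. Section 3 analyzes the sources of error and derives the upper and lower bounds. Section 4 concludes, and the appendices contain the remaining proofs.

## 2. Problem Setup

### 2.1. Risks and Generalization Bounds

Throughout, $\{\mathbf z_t\}$ is a Lévy process in $\mathbb R^d$ with $\mathbf z_0=0$, and $P_t$ is the law of $\mathbf z_t$. The process is *symmetric* if $\mathbf z_1$ and $-\mathbf z_1$ have the same law. We observe independent copies $\mathbf z^{[1]},\dots,\mathbf z^{[M]}$ at deterministic times $0\le t_1<\dots<t_N\le1$. Put $t_0=0$. The data are equivalent to independent increments, $M$ for each *gap* $\Delta_n=t_n-t_{n-1}$.

For a loss function $f(\mathbf z,t)=\ell(g(\mathbf x,t),\mathbf y)$, the expected risk and the weighted empirical risk are

$$Rf=\int_0^1\!\!\int f(\mathbf z,t)\,dP_t\,dt,\qquad \hat R_wf=\frac1M\sum_{m=1}^M\sum_{n=1}^Nw_nf(\mathbf z^{[m]}_{t_n},t_n).$$

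The weights $w_n$ are deterministic real numbers. The choice $w_n=1/N$ gives the empirical risk $\hat R$ of [1]. For any estimate $\tilde R$ computed from the data, define

$$\operatorname{err}(\tilde R,\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\tilde Rf-Rf|,$$

with outer expectation if necessary. A minimizer of $\tilde R$ over $\mathcal F$ has expected excess risk at most $2\operatorname{err}(\tilde R,\mathcal F)$.

Fix an integer $D\geq1$. Let $\mathcal A$ be the family of subsets of $\mathbb R^d$ defined by Boolean combinations of sign conditions on at most $D$ polynomials of degree at most $D$. We call $\mathcal F$ *admissible* if each $f\in\mathcal F$ is measurable, takes values in $[0,1]$, and satisfies

$$\{\mathbf z:f(\mathbf z,t)>u\}\in\mathcal A\quad\text{for all }t,u.$$

No continuity in $t$ is required. The letters $C,c$ denote positive constants depending only on $d$ and $D$.

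Write $\|\mu\|=\sup_{A\in\mathcal A}|\mu(A)|$. The family $\mathcal A$ is translation invariant and has finite VC dimension [12]. Hence, if $\hat P$ is the empirical law of $m$ independent samples from $P$, and $\nu$ is a probability measure, then

$$\mathbb E\|\hat P-P\|\le Cm^{-1/2},\qquad\|\mu*\nu\|\le\|\mu\|.\tag{1}$$

For the first inequality see [13, Chapters 3 and 4].

### 2.2. Relationship with Channel Estimation

The channel model of [1] predicts $\mathbf y$ by $\mathbf H(t)\mathbf x+\mathbf n(t)$. With the loss $\min\{1,|\mathbf y-\mathbf H(t)\mathbf x-\mathbf n(t)|^2\}$, the class of all measurable $\mathbf H$ and $\mathbf n$ is admissible with $D=2$.

Our lower bounds use only the two scalar channels $x\mapsto0$ and $x\mapsto x$. Their loss class is

$$\mathcal F_0=\{f_0,f_1\},\qquad f_0=\min\{1,y^2\},\quad f_1=\min\{1,(y-x)^2\}.$$

This class satisfies conditions (C1) and (C2) of [1], which bound the expectations and time derivatives of the losses. The processes in the lower bounds have the countable state space $\mathbb Z^2$, as [1] requires.

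### 2.3. Analysis of Generalization Performance

Set
$$\varepsilon_{M,N}=M^{-(1-3^{-N})/2}.$$
The exponents for $N=1,2,3$ are $1/3$, $4/9$, and $13/27$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $M,N\ge1$, all observation times, and every possibly randomized rule selecting $\hat f\in\mathcal F_0$, some symmetric compound Poisson process on $\mathbb Z^2$ satisfies*

$$\mathbb E\,R\hat f-\min_{f\in\mathcal F_0}Rf\ \ge\ \frac{c\,\varepsilon_{M,N}}{\sqrt{1+3^{-N}\ln M}}.$$

*Consequently, for every estimate $\tilde R$, the worst-case value of $\operatorname{err}(\tilde R,\mathcal F_0)$ is at least half of this bound.*

**Theorem 2.** *Let $M,N\ge1$.*

*(a) There are $N$ observation times and an estimate $\tilde R$ such that $\operatorname{err}(\tilde R,\mathcal F)\le C\varepsilon_{M,N}$ for every symmetric Lévy process and every admissible $\mathcal F$.*

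*(b) With $N+n_0$ observation times, where $n_0$ depends only on $d$ and $D$, the same conclusion holds for all Lévy processes.*

The next result shows what empirical risks can achieve.

**Theorem 3.** *Let $M,N\ge1$.*

*(a) Some choice of $N$ times gives $\operatorname{err}(\hat R,\mathcal F)\le C(M^{-1/2}+N^{-1})$. Some choice of $N$ times and weights gives $\operatorname{err}(\hat R_w,\mathcal F)\le C(M^{-1/2}+e^{-c\sqrt N})$. Both bounds hold for every symmetric Lévy process and every admissible class of functions that do not depend on $t$.*

*(b) For all times and weights, the suprema of $\operatorname{err}(\hat R,\mathcal F_0)$ and $\operatorname{err}(\hat R_w,\mathcal F_0)$ over symmetric compound Poisson processes on $\mathbb Z^2$ are at least $c/N$ and $e^{-C\sqrt N}$, respectively.*

Since $\sqrt M\,\varepsilon_{M,N}=\exp(\tfrac12 3^{-N}\ln M)$, the three theorems give the following comparison.

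**Corollary 4.** *Fix $d,D\ge2$ and a sufficiently large constant $K$. Consider the least $N$ for which one can guarantee $\operatorname{err}\le KM^{-1/2}$ for all symmetric Lévy processes and all time-independent admissible classes. As $M\to\infty$, it is as follows.*

| Estimate of the risk | Least $N$ |
|---|---|
| Empirical risk of [1] | $\Theta(\sqrt M)$ |
| Weighted empirical risk | $\Theta(\ln^2M)$ |
| Arbitrary estimate | $\log_3\ln M+O(1)$ |

*The last row is unchanged if all Lévy processes and all admissible classes are allowed.*

*Remark.* An entropy condition cannot replace admissibility in Theorem 2(b). Let $f$ be the indicator of $\{z\in\mathbb R:\operatorname{dist}(z,\mathbb Z)\le1/4\}$. Let $z_t=\omega t+B_t/10+Y_t$, where $B$ is a Brownian motion and $Y$ is an independent simple random walk of rate $\Lambda$. Then $Rf>0.98$ for $\omega=0$, while $Rf\to1/2$ as $\omega\to\infty$, independently of $\Lambda$. By simultaneous Diophantine approximation, there are arbitrarily large $\omega$ with every $\omega\Delta_n$ arbitrarily close to an integer. Taking $\Lambda$ large then makes the data arbitrarily close in total variation to those for $\omega=0$. So no finite $M$ and $N$ guarantee an error below $1/5$, even for this single function.

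## 3. Analysis of Relevant Quantities

We first explain informally where the exponent comes from. Take gaps $h_1>\dots>h_N$ and put $h_0=1$. Sums of increments of length $h_n$ provide about $Mh_n/t$ samples from $P_t$. Using this gap for times up to about $h_{n-1}$ therefore contributes an error of order $(h_{n-1}^3/(Mh_n))^{1/2}$. Times below $h_N$ contribute $h_N$. These $N+1$ quantities are equal when each is $\varepsilon_{M,N}$. A similar balance produces the $\log\log$ number of batches in bandit problems [14].

To prove the upper bound, we must handle times that are not multiples of $h_n$. To prove the lower bound, we must show that no other design or rule avoids these losses.

### 3.1. Error between Grid Times

The first two lemmas handle times that are not multiples of the shortest gap.

**Lemma 5.** *There is $\rho_0=\rho_0(d,D)\in(0,1)$ such that the following holds for every symmetric Lévy process, every $A\in\mathcal A$, and every $s>0$. The function $t\mapsto P_t(A)$ extends holomorphically to the disk $|t-s|<\rho_0s$, with modulus at most $C$. In particular,*

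$$|\partial_t^2P_t(A)|\le Ct^{-2}.\tag{2}$$

Without symmetry, $P_t(A)$ can be discontinuous in $t$, as a pure drift shows. In that case we interpolate the path.

**Lemma 6.** *There is $\gamma=\gamma(d,D)>0$ such that the following holds for every Lévy process and every $A\in\mathcal A$. Let $t=(k+\theta)h$, with $h>0$, an integer $k\ge1$, and $0\le\theta<1$. Put $\bar{\mathbf z}_t=\mathbf z_{kh}+\theta(\mathbf z_{(k+1)h}-\mathbf z_{kh})$. Then*

$$\Pr\{1_A(\mathbf z_t)\ne1_A(\bar{\mathbf z}_t)\}\le Ck^{-\gamma}.$$

### 3.2. Error from Combining Two Gaps

A multiple of a short gap $h$ can be written as a multiple of a long gap $\kappa h$ plus a remainder. Estimating the law of the remainder from short increments adds noise. The next lemma cancels the leading terms of that noise. It combines U-statistics for convolution powers, as in Frees [15], with Richardson extrapolation.

Let $\xi_1,\dots,\xi_m$ be independent with law $P_h$. Let $U_k$ be the average of the point masses at $\sum_{i\in I}\xi_i$ over all $k$-element sets $I\subset\{1,\dots,m\}$. For integers $0\le k<\kappa$, put $k_j=k+j\kappa$, $\theta=k/\kappa$, and

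$$c_0=\tfrac12(1+\theta)(2+\theta),\qquad c_1=-\theta(2+\theta),\qquad c_2=\tfrac12\theta(1+\theta).$$

Note that $\sum_j|c_j|\le7$.

**Lemma 7.** *Let $m\ge3\kappa$, and let $s\ge3\kappa h$ be a multiple of $h$. For every Lévy process and every Borel set $A$, the signed measure*

$$\mu=\sum_{j=0}^2c_j\,U_{k_j}*P_{s-k_jh}\tag{3}$$

*satisfies $\mathbb E|\mu(A)-P_s(A)|^2\le49(3\kappa/m)^3$.*

A standard median-of-means argument (see [16]) makes such bounds uniform over $\mathcal A$. For $M\ge2$, let $B$ be the least odd integer exceeding $C_0\ln M$, where $C_0=C_0(d,D)$ is sufficiently large.

**Lemma 8.** *Let $\mu_1,\dots,\mu_B$ be i.i.d. random signed measures of total variation at most $7$. Let $P$ be a probability measure with $\mathbb E|\mu_1(A)-P(A)|^2\le\sigma^2$ for all $A\in\mathcal A$. Then*

$$\mathbb E\sup_{A\in\mathcal A}\big|\operatorname{med}_b\mu_b(A)-P(A)\big|\le2\sigma+C/M.$$

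### 3.3. Upper Bound: Proof of Theorem 2

Write $\varepsilon=\varepsilon_{M,N}$. We construct set functions $p_t$ on $\mathcal A$ such that

$$\mathbb E\int_0^1\|p_t-P_t\|\,dt\le C\varepsilon.\tag{4}$$

This suffices, because we can then take $\tilde Rf=\int_0^1\int_0^1p_t(\{\mathbf z:f(\mathbf z,t)>u\})\,du\,dt$. We may assume that $M$ exceeds a constant depending on $d$ and $D$.

**Observation times.** Let $r=\frac123^{-N}\log_2M$, so that $\varepsilon=2^rM^{-1/2}=2^{-(3^N-1)r}$. If $r<1$, decrease $N$ until $1\le r<3$ and ignore the spare observations. This multiplies $\varepsilon$ by at most $8$, so we may assume $r\ge1$. Define

$$h_n=2^{-a_n},\qquad a_n=\lceil(3^n-1)r\rceil+n\qquad(0\le n\le N).$$

We use the gaps $h_1,\dots,h_N$, whose sum is at most $1/4$. Put $h=h_N$. Since $2^{N+1}\le\log_2M$ and $a_n-3a_{n-1}\le2r+4-2n$, we have

$$\frac1{\sqrt M\log_2M}\le h\le\varepsilon\le M^{-1/3},\qquad\sum_{n=1}^N\sqrt{\frac{h_{n-1}^3}{Mh_n}}\le4\varepsilon.\tag{5}$$

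For $t<3h$ set $p_t=0$. This contributes at most $3\varepsilon$ to (4).

**Grid times.** Let $s\in[3h,1]$ be a multiple of $h$. Let $H=H(s)$ be the largest gap with $3H\le s$. Put $\kappa=H/h$ and write $s=qH+kh$ with $0\le k<\kappa$.

Form $B$ disjoint blocks of $m=\lfloor M/B\rfloor$ sequences. By (5), $m\ge3\kappa$. Let $\mu_{b,s}$ be the measure (3) built from the increments of length $h$ in block $b$. Lemma 7 and (5) give

$$\mathbb E|\mu_{b,s}(A)-P_s(A)|^2\le CM^{-3/2}\ln^6M\le C/M.\tag{6}$$

The unknown laws in (3) are $P_{(q-j)H}$ for $j=0,1,2$. Replace each by the empirical law of $\lfloor M/(q-j)\rfloor$ disjoint sums of $q-j$ observed increments of length $H$. Call the resulting measure $\hat\mu_{b,s}$. The same three empirical laws are used for all blocks, so (1) gives

$$\mathbb E\max_b\|\hat\mu_{b,s}-\mu_{b,s}\|\le Ce(s),\qquad e(s):=\sqrt{\frac{s}{MH(s)}}.\tag{7}$$

This step needs no independence between the empirical laws and the blocks. If $H(s)=h_n$, then $s<3h_{n-1}$. Hence (5) implies

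$$h\sum_se(s)\le C\varepsilon.\tag{8}$$

**Part (a).** At grid times put $p_s(A)=\operatorname{med}_b\hat\mu_{b,s}(A)$. Changing each entry by at most $\eta$ changes a median by at most $\eta$. Thus (6), (7), and Lemma 8 give
$$\mathbb E\|p_s-P_s\|\le C\big(M^{-1/2}+e(s)\big).$$
Define $p_t$ between grid times by linear interpolation. By (2), this adds an error of at most $Ch^2/s^2$ on $[s,s+h]$. These errors integrate to at most $Ch$. Together with (8), this proves (4).

**Part (b).** Let $L=\lceil M^{1/6}\rceil$ and $n_0=\lceil6/\gamma\rceil$. Add the gaps $hL^{-1},\dots,hL^{-n_0}$, whose sum is at most $h$.

Fix a grid time $s$ and $t\in[s,s+h)$. Let $\bar{\mathbf z}_t$ be the interpolation in Lemma 6 with mesh $hL^{-n_0}$. Then

$$\Pr\{1_A(\mathbf z_t)\ne1_A(\bar{\mathbf z}_t)\}\le CL^{-n_0\gamma}\le C/M.\tag{9}$$

Put $\zeta=\bar{\mathbf z}_t-\mathbf z_s$. Expanding $(t-s)/h$ in base $L$ shows that a copy of $\zeta$ can be built from at most $L$ increments of each new length. Let $V_b$ be the empirical law of $\lfloor m/L\rfloor$ independent copies built within block $b$. It is independent of $\mu_{b,s}$. Define
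$$p_t(A)=\operatorname{med}_b(\hat\mu_{b,s}*V_b)(A).$$

With $\varphi(x)=P_s(A-x)$, the difference $(\mu_{b,s}*V_b)(A)-P_t(A)$ equals

$$\big((\mu_{b,s}-P_s)*V_b\big)(A)+\Big(\int\varphi\,dV_b-\mathbb E\varphi(\zeta)\Big)+\big(\mathbb E\varphi(\zeta)-P_t(A)\big).$$

The first term has second moment at most $C/M$, by (6), independence, and Jensen's inequality. The third has modulus at most $C/M$, by (9).

For the second term, note that $\varphi(\mathbf z_t-\mathbf z_s)$ is the conditional expectation of $1_A(\mathbf z_t)$ given one increment of length $t-s$. The interval $[0,t]$ contains at least $t/(2h)$ disjoint increments of that length. The corresponding centered conditional expectations are orthogonal and have equal variances. Bessel's inequality therefore gives $\operatorname{Var}\varphi(\mathbf z_t-\mathbf z_s)\le h/t$. Also, (9) gives $\mathbb E|\varphi(\zeta)-\varphi(\mathbf z_t-\mathbf z_s)|^2\le C/M$. So the second term has variance at most

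$$C\,\frac Lm\Big(\frac ht+\frac1M\Big)\le\frac C{Mt},$$

where we used $LBh\le CM^{-1/6}\ln M\le C$.

Now Lemma 8, (1), and (7) give $\mathbb E\|p_t-P_t\|\le C((Mt)^{-1/2}+e(s))$. Integrating and using (8) proves (4). ∎

### 3.4. Lower Bound: Proof of Theorem 1

We need two processes that differ at time scale $1/\lambda$ but are hard to distinguish through much shorter or much longer gaps. For $\lambda\ge1$ and $0\le\delta\le1$, let $W^{\delta}$ be the compound Poisson process on $\mathbb Z$ whose Lévy measure is supported on the odd integers and is given there by

$$\nu_\delta(x)=\frac{2\lambda}{\pi x^2}\Big(1+\delta\cos\frac{\pi x}3\Big).$$

Let $Q_t^\delta$ be its law at time $t$. Write $\mathsf H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

**Lemma 9.** *With absolute constants, for every $\Delta\ge0$,*

$$\mathsf H^2(Q^0_\Delta,Q^\delta_\Delta)\le C\delta^2\lambda\Delta e^{-\lambda\Delta},\qquad\int_0^1\big(Q_t^0(0)-Q_t^\delta(0)\big)\,dt\ge\frac{c\delta}\lambda.$$

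The information that a design carries at this scale is thus controlled by
$$I(\lambda)=M\sum_{n=1}^N\lambda\Delta_ne^{-\lambda\Delta_n}.$$
Every design has a scale at which this information is small.

**Lemma 10.** *If $\Delta_1,\dots,\Delta_N\ge0$ have sum at most $1$, then, with an absolute constant $c>0$,*

$$\sup_{\lambda\ge1}\frac{\min\{1,I(\lambda)^{-1/2}\}}\lambda\ \ge\ \frac{c\,\varepsilon_{M,N}}{\sqrt{1+3^{-N}\ln M}}.$$

To prove Theorem 1, choose $\lambda$ attaining at least half of this supremum. Let $\delta=c'\min\{1,I(\lambda)^{-1/2}\}$ for a small absolute constant $c'$. Under the first hypothesis, $y$ and $y-x$ are independent and distributed as $W^0$ and $W^\delta$, respectively. Under the second, their laws are exchanged. In both cases $(x,y)$ is a symmetric compound Poisson process on $\mathbb Z^2$.

On $\mathbb Z^2$ we have $f_0=1\{y\ne0\}$ and $f_1=1\{y-x\ne0\}$. By Lemma 9, the two hypotheses have different risk minimizers, and the wrong choice costs at least $c\delta/\lambda$.

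The squared Hellinger distance is subadditive over products. Between the two laws of the data it is therefore at most $C\delta^2I(\lambda)\le1/4$. Their total variation distance is then at most $1/2$, so every rule chooses wrongly with probability at least $1/4$ under one hypothesis. Lemma 10 gives the stated bound. The last assertion of the theorem follows by taking $\hat f$ to minimize $\tilde R$. ∎

## 4. Conclusion

For Lévy processes on $[0,1]$ and admissible losses, fixed observation times cost far less than the empirical risk of [1] suggests, but some cost remains. No fixed number of times gives the rate $M^{-1/2}$, and the number required is $\log_3\ln M+O(1)$.

Two questions are left open. One is the factor $\sqrt{1+3^{-N}\ln M}$ between Theorems 1 and 2(a). The other is the exact exponent for a given $N$ without symmetry, which we determine only up to a bounded shift in $N$.

## Appendices

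### A. Proof of Lemma 5

We use two published results.

(i) For every semialgebraic relation there is $\delta\in(0,1)$ such that any two finite sets contain subsets, each of relative size at least $\delta$, on whose product the relation is constant [17, Theorem 1.1]. By treating polynomial coefficients as extra coordinates, we obtain one $\delta$ for all relations $u-v\in A$ with $A\in\mathcal A$. By adding a label coordinate, we may allow repeated points.

(ii) Let $U\subset\{\pm1\}^n$ have uniform measure $|U|$, and let $\hat U(S)$ be the Walsh coefficients of its indicator. For $0\le\rho_0\le1$, Bonami's inequality gives $\sum_S\rho_0^{|S|}\hat U(S)^2\le|U|^{2/(1+\rho_0)}$ [18, Chapter 9].

Put $\rho_0=\delta^2$ and $\alpha=1/(1+\rho_0)$.

**Fixed jumps.** Fix $a_1,\dots,a_n\in\mathbb R^d$, and let $Y(\sigma)=\frac12\sum_i\sigma_ia_i$ for $\sigma\in\{\pm1\}^n$. Consider the relation $Y(\sigma)-Y(\sigma')\in A$.

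By (i), every rectangle in $\{\pm1\}^n\times\{\pm1\}^n$ splits into a rectangle of relative measure at least $\delta^2$ on which the relation is constant, and at most two other rectangles. Start with the whole product and repeat this on the other rectangles until none remains. After $j$ rounds there remain at most $2^j$ rectangles, of total measure at most $(1-\delta^2)^j$. By Hölder's inequality, the relation is therefore a disjoint union of rectangles $U\times V$ with

$$\sum_{U\times V}(|U||V|)^\alpha\le\sum_{j\ge0}2^{j(1-\alpha)}(1-\delta^2)^{j\alpha}\le C.$$

The series converges because $2^{\rho_0}(1-\delta^2)<1$.

Let $\sigma$ be uniform, and obtain $\sigma'$ by flipping each sign independently with probability $(1-\rho)/2$. Then

$$\Pr\{Y(\sigma)-Y(\sigma')\in A\}=\sum_{U\times V}\sum_S\rho^{|S|}\hat U(S)\hat V(S).\tag{A.1}$$

By Cauchy–Schwarz and (ii), this polynomial has modulus at most $\sum(|U||V|)^\alpha\le C$ for all complex $\rho$ with $|\rho|\le\rho_0$.

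**Compound Poisson processes.** Now let $a_1,\dots,a_n$ be the jumps of a symmetric compound Poisson process on $[0,2s]$. The vector $Y(\sigma)-Y(\sigma')$ is the sum of $\sigma_ia_i$ over the flipped coordinates. By symmetry and Poisson thinning, its law is $P_{(1-\rho)s}$. Averaging (A.1) over the jumps gives the required extension.

**General symmetric processes.** The symmetric compound Poisson laws with exponent $tk(\mathbb Ee^{i\langle\cdot,\mathbf z_{1/k}\rangle}-1)$ converge weakly to $P_t$ for every $t$, as $k\to\infty$.

Since $1\{p=0\}=1-1\{p>0\}-1\{-p>0\}$, the function $1_A$ is a linear combination of indicators of sets $\{p_1>0,\dots,p_l>0\}$ with $l\le D$. The absolute values of the coefficients sum to at most $C$. It thus suffices to treat one such set.

The continuous function $\min\{1,(\min_ip_i)_+/\eta\}$ is the average, over $u\in(0,\eta)$, of the indicators of $\{\min_ip_i>u\}\in\mathcal A$. Its expectations under the approximating processes therefore have uniformly bounded holomorphic extensions. Apply Montel's theorem as $k\to\infty$, and again as $\eta\to0$. Finally, (2) follows from Cauchy's estimate. ∎

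### B. Proof of Lemma 6

A *frame* of a finite list of vectors is a sublist that forms a basis of its span and has maximal volume. By Cramer's rule, every vector in the list is a combination of the frame vectors with coefficients in $[-1,1]$. We extract frames *greedily* by removing a frame, then a frame of the remaining list, and so on.

It suffices to bound the probability that one polynomial $p$ of degree at most $D$ has different signs, in $\{-1,0,1\}$, at $\mathbf z_t$ and $\bar{\mathbf z}_t$. Put
$$a=\mathbf z_t-\bar{\mathbf z}_t,\qquad E=\{y:\operatorname{sign}p(y+a)\ne\operatorname{sign}p(y)\}.$$

**Step 1: decoupling.** Let $J=(dD+1)(d+1)$ and $\tau=kh/J$. Write $\mathbf z_{kh}$ as a sum of $J$ increments $X_j$ of length $\tau$. Let $X_j'$ be independent copies, and put $v_j=X_j'-X_j$. Condition on the increments after time $kh$, apply Cauchy–Schwarz once for each $X_j$, and then apply Jensen's inequality. As in [19], this gives

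$$\Pr\{\bar{\mathbf z}_t\in E\}^{2^J}\le\Pr\Big\{\bar{\mathbf z}_t+\sum_{j\in I}v_j\in E\text{ for all }I\subset\{1,\dots,J\}\Big\}.\tag{B.1}$$

Divide the indices into $dD+1$ groups of size $d+1$. For a group $G$, let $\mathcal K_G=\operatorname{conv}\{\pm v_j:j\in G\}$.

**Step 2: a deterministic claim.** There is $K=K(d,D)\ge1$ such that the event on the right of (B.1) fails whenever $Ka\in\mathcal K_G$ for all $G$.

To see this, extract frames $B_D,B_{D-1},\dots,B_1$ greedily from the $v_j$, in this order. Let $Z_i=\sum_{v\in B_i}[-1,1]v$. Then $B_i\subset Z_{i'}$ for $i\le i'$. Some group is untouched by the extraction, so $Ka\in Z_i$ for every $i$.

Among the $2^J$ points in (B.1), choose $y$ maximizing $|p|$, and let $\beta=|p(y)|$. After changing the signs of some $v_j$, these points are $y+\sum_{j\in I}v_j$. Let $T_l$ be the $l$th derivative of $p$ at $y$, viewed as a symmetric multilinear form. We show by downward induction on $l=D,\dots,1$ that

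$$|T_l(u_1,\dots,u_l)|\le C\beta\qquad(u_i\in Z_i).\tag{B.2}$$

By multilinearity we may take $u_i\in B_i$. The mixed finite difference of $p$ at $y$ in the directions $u_1,\dots,u_l$ has modulus at most $2^l\beta$. By Taylor's formula it equals $T_l(u_1,\dots,u_l)$ plus boundedly many terms of orders $l'\in(l,D]$, with coefficients at most $1$. In each such term every $u_i$ occurs at least once. Move the repeated arguments to positions $l+1,\dots,l'$. They belong to $Z_{l+1},\dots,Z_{l'}$, so the induction hypothesis applies. This proves (B.2).

It follows that $|p(y+a)-p(y)|\le C\beta/K\le\beta/2$ for large $K$. Hence $y\notin E$, including when $\beta=0$.

**Step 3: short increments usually lie in $\mathcal K_G$.** Let $\mathbf w$ be the difference of two independent copies of $\mathbf z$, so that each $v_j$ has the law of $\mathbf w_\tau$. Let $b$ have the law of $\mathbf w_u$ and be independent of the $v_j$. We claim that, for $\lambda\ge1$,

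$$\Pr\{\lambda b\notin\mathcal K_G\}\le C\lambda(u/\tau)^{1/3}.\tag{B.3}$$

We may assume $u\le\tau$. For $j\in G$, let $e_j$ be $\lambda b$ minus its nearest point in $\operatorname{conv}\{\pm v_i:i\in G\setminus\{j\}\}$. The vector $e_j$ does not depend on $v_j$.

Suppose $\lambda b\notin\mathcal K_G$. Its nearest point in $\mathcal K_G$ lies in a supporting hyperplane. By Carathéodory's theorem, that point is a convex combination of at most $d$ of the vectors $\pm v_i$. For an index $j\in G$ that is not used, $e_j$ separates $\lambda b$ from $\mathcal K_G$, and so

$$|\langle e_j,v_j\rangle|<\lambda|\langle e_j,b\rangle|.\tag{B.4}$$

It remains to bound the probability of (B.4) for a fixed $j$. Write $v_j$ as the sum of $n=\lfloor\tau/u\rfloor$ independent copies $\xi_i$ of $b$ and an independent remainder. Extract $\lceil n^{2/3}\rceil$ frames greedily from $b,\xi_1,\dots,\xi_n$, breaking ties uniformly at random. By exchangeability, $b$ is extracted with probability at most $Cn^{-1/3}$.

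Suppose that $b$ is not extracted and that $\langle e_j,b\rangle\ne0$, as (B.4) requires. Then each frame contains a vector $\xi_i$ with $|\langle e_j,\xi_i\rangle|\ge|\langle e_j,b\rangle|/d$. Multiplying the $\xi_i$ by independent random signs changes neither their joint law nor the extracted indices.

Erdős's inequality [20] states that a sum of $n'$ numbers of modulus at least $\eta$, with independent uniform signs, lies in a given open interval of length $2\eta$ with probability at most $(n')^{-1/2}$. Conditioning on everything except the signs, we find that (B.4) has probability at most $C\lambda n^{-1/3}$. This proves (B.3).

**Step 4: conclusion.** Refine the interpolation dyadically. Passing from mesh $h2^{1-i}$ to mesh $h2^{-i}$ changes its value at $t$ by $\theta_ib_i$. Here $0\le\theta_i\le1/2$, and $b_i$ is the difference of the increments over the two halves of the cell containing $t$. Thus $b_i$ has the law of $\mathbf w_{h2^{-i}}$ and is independent of the $v_j$. The path is almost surely continuous at $t$, so $a=\sum_{i\ge1}\theta_ib_i$.

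Let $\lambda_i=9K2^{i/6}$, so that $\sum_iK/\lambda_i\le1$. If $\lambda_ib_i\in\mathcal K_G$ for all $i$, then $Ka\in\mathcal K_G$. By (B.3),

$$\Pr\{Ka\notin\mathcal K_G\}\le C\sum_{i\ge1}2^{i/6}(2^{-i}/k)^{1/3}\le Ck^{-1/3}.$$

A union bound over $G$, Step 2, and (B.1) prove the lemma with $\gamma=2^{-J}/3$. ∎

### C. Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Let $n=s/h$. For $n$ independent increments of length $h$, the Hoeffding decomposition [21] reads

$$1_A(\xi_1+\dots+\xi_n)=\sum_{I\subset\{1,\dots,n\}}\phi_{|I|}(\xi_I).$$

Here $\phi_0=P_s(A)$, and each $\phi_l$ with $l\geq1$ is symmetric and has mean zero in each argument. Terms with distinct index sets are orthogonal, so $\sum_l\binom nl\mathbb E\phi_l^2\le1$.

Since $k_j\le n$, we may integrate out all but $k_j$ variables. Averaging the resulting identity over the $k_j$-element subsets of $\{1,\dots,m\}$ gives

$$(U_{k_j}*P_{s-k_jh})(A)=\sum_{l=0}^{k_j}\frac{\binom{k_j}l}{\binom ml}\sum_{\substack{I\subset\{1,\dots,m\}\\|I|=l}}\phi_l(\xi_I).$$

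Put $\omega_l=\sum_jc_j\binom{k_j}l$. The $c_j$ are the Lagrange coefficients that recover the value of a quadratic at $0$ from its values at $k_0,k_1,k_2$. Hence $\omega_0=1$ and $\omega_1=\omega_2=0$. Also $|\omega_l|\le7\binom{k_2}l$. By orthogonality,

$$\mathbb E|\mu(A)-P_s(A)|^2=\sum_{l=3}^{k_2}\frac{\omega_l^2}{\binom ml}\mathbb E\phi_l^2\le49\sum_{l=3}^{k_2}\Big(\frac{k_2}m\Big)^l\binom nl\mathbb E\phi_l^2\le49\Big(\frac{3\kappa}m\Big)^3.\qquad∎$$

**Proof of Lemma 8.** By (1), each $\mu_b$ is within $1/M$, in the norm $\|\cdot\|$, of a signed measure $\nu_b$ with at most $n=\lceil CM^2\rceil$ atoms. We can obtain $\nu_b$ by sampling from the positive and negative parts of $\mu_b$ and repeating until this holds. The $\nu_b$ are then i.i.d.

For $A\in\mathcal A$, let $\Gamma_A$ be the set of signed measures $\nu$ with at most $n$ atoms and $|\nu(A)-P(A)|>2\sigma+1/M$. Chebyshev's inequality gives $\Pr\{\nu_1\in\Gamma_A\}\le1/4$.

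Consider any $2B$ measures with at most $n$ atoms each. By Sauer's lemma, $\mathcal A$ has at most $(2Bn+1)^C$ traces on their atoms. A trace fixes the values $\nu(A)$, and varying the real number $P(A)$ then produces at most $8B+1$ patterns of membership in $\Gamma_A$. So the growth function of $\{\Gamma_A\}$ satisfies $\Pi(2B)\le(8B+1)(2Bn+1)^C$.

By the Vapnik–Chervonenkis inequality [22], the probability that some $\Gamma_A$ has empirical frequency more than $1/5$ from its probability is at most $4\Pi(2B)e^{-B/200}$. For large $C_0$ this is at most $1/M$. Outside this event, for every $A$, more than half of the numbers $\mu_b(A)$ are within $2\sigma+2/M$ of $P(A)$, and so is their median. On the exceptional event the error is at most $8$. ∎

### D. Proofs of Lemmas 9 and 10

**Proof of Lemma 9.** For $|\theta|\le\pi$, we have the Fourier series
$$\sum_{x\text{ odd}}\frac{2(1-\cos\theta x)}{\pi x^2}=|\theta|.$$
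Together with the product formula for cosines, it shows that $Q_t^\delta$ has characteristic function

$$\exp\{-\lambda t(|\theta|+\delta g(\theta))\},\qquad g(\theta)=\min\{(|\theta|-\pi/3)_+,\ \pi/3\}.$$

Since $g\ge0$, Fourier inversion gives $Q_t^0(0)\ge Q_t^\delta(0)$ for all $t$. Restricting the inversion integral to $|\theta|\ge2\pi/3$ gives
$$Q_t^0(0)-Q_t^\delta(0)\ge\tfrac13e^{-\pi\lambda t}\big(1-e^{-\pi\lambda t\delta/3}\big).$$
Integration over $0\le t\le1/\lambda$ proves the second assertion.

For the first, put $u=\lambda\Delta$. Suppose $u\le1$. The increment is a function of the independent Poisson counts of jumps of each size, so

$$\mathsf H^2(Q_\Delta^0,Q_\Delta^\delta)\le\Delta\sum_x\big(\sqrt{\nu_\delta(x)}-\sqrt{\nu_0(x)}\big)^2\le\frac\pi2\delta^2u.$$

Now suppose $u\ge1$. Fourier inversion gives

$$Q_\Delta^0(x)=\frac{u\,(1-(-1)^xe^{-\pi u})}{\pi(u^2+x^2)}\ge\frac{cu}{u^2+x^2}.$$

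The difference of the two characteristic functions is $\chi(\theta)=e^{-u|\theta|}(e^{-u\delta g(\theta)}-1)$. Its periodic extension is Lipschitz, and it vanishes for $|\theta|\le\pi/3$. Hence $|\chi|\le C\delta ue^{-\pi u/3}$, and $|\chi'|\le C\delta u^2e^{-\pi u/3}$ almost everywhere. By Parseval's identity,

$$\mathsf H^2\le\sum_x\frac{(Q_\Delta^\delta(x)-Q_\Delta^0(x))^2}{Q_\Delta^0(x)}\le\frac Cu\int_{-\pi}^\pi\big(u^2|\chi|^2+|\chi'|^2\big)\,d\theta\le C\delta^2u^3e^{-2\pi u/3}\le C\delta^2ue^{-u}.\qquad∎$$

**Proof of Lemma 10.** Let $\eta$ be the supremum, and put $b=\eta\sqrt M$. Since $I(1)\le M$, we have $b\ge1$. For $1\le\lambda<1/\eta$, the definition of $\eta$ forces $I(\lambda)\ge(\lambda\eta)^{-2}$, that is,

$$\sum_n\Delta_ne^{-\lambda\Delta_n}\ge b^{-2}\lambda^{-3}.\tag{D.1}$$

Let $S>12$ solve $S^2=144b^2\ln S$. For $k\ge0$ define

$$\lambda_k=2^{-k}S^{3^k-1},\qquad\tau_{k+1}=\tfrac18b^{-2}\lambda_k^{-3}.$$

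Then $\lambda_0=1$ and $\lambda_{k+1}\ge2\lambda_k$, so $\sum_{i>k}\tau_i\le\frac14b^{-2}\lambda_k^{-3}$. For $k\ge1$,

$$\lambda_k\tau_k=9\cdot4^{k-1}\ln S\ge3^{k+1}\ln S\ge\ln(2b^2\lambda_k^3).$$

Order the gaps so that $\Delta_1\ge\dots\ge\Delta_N$. Let $k$ be the largest index with $\Delta_k\ge\tau_k$, or $k=0$ if there is none. Evaluate the sum in (D.1) at $\lambda=\lambda_k$. If $k\geq1$, the first $k$ gaps are at least $\tau_k$ and have sum at most $1$, so they contribute at most $e^{-\lambda_k\tau_k}\le\frac12b^{-2}\lambda_k^{-3}$. The other gaps contribute at most $\sum_{i>k}\tau_i\le\frac14b^{-2}\lambda_k^{-3}$.

Thus (D.1) fails at $\lambda_k$, and so $1/\eta\le\lambda_k\le S^{3^N-1}$. As $b\le S$, we obtain $\sqrt M=b/\eta\le S^{3^N}$. Therefore $S\ge\max\{12,M^{3^{-N}/2}\}$. Since $x/\sqrt{\ln x}$ increases for $x\geq12$,

$$\eta=\frac{S}{12\sqrt{M\ln S}}\ge\frac{c\,\varepsilon_{M,N}}{\sqrt{1+3^{-N}\ln M}}.\qquad∎$$

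### E. Proof of Theorem 3

The order $e^{-\Theta(\sqrt N)}$ is familiar from approximation by exponential sums [23]. We give direct proofs.

**Part (a).** For nonnegative weights with sum at most $1$, (1) bounds the sampling error by $CM^{-1/2}$. By integration over level sets, it remains to bound the quadrature error for $t\mapsto P_t(A)$, uniformly over $A\in\mathcal A$.

For $\hat R$, take $t_n=(n-\frac12)/N$. The first cell contributes at most $1/N$. By (2), the $n$th cell contributes at most $C/(N(n-1)^2)$ for $n\ge2$. The total is at most $C/N$.

For $\hat R_w$, let $k=\lfloor\sqrt N\rfloor$ and $a=1+\rho_0/2$. Use the $k$-point Gauss rule on each interval $[a^{-j},a^{1-j}]$, $1\le j\le k$, and give any spare times weight zero. The Gauss weights are positive, and the rule is exact up to degree $2k-1$. By Lemma 5, the Taylor polynomial of that degree at the left endpoint has error at most $C4^{-k}$ on the interval. The total error is at most $C4^{-k}+a^{-k}\le Ce^{-c\sqrt N}$.

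**Part (b).** Let $x\equiv0$. Let $y$ jump at rate $\lambda$, with jumps uniform on $\{\pm1,\dots,\pm L\}$. Then $0\le\Pr\{y_t=0\}-e^{-\lambda t}\le1/(2L)$. By Jensen's inequality, the error is at least the absolute bias for $f_0$. Letting $L\to\infty$, we see that the worst-case error is at least $\beta=\sup_{\lambda>0}|q(\lambda)-r(\lambda)|$, where

$$r(\lambda)=\frac{1-e^{-\lambda}}\lambda,\qquad q(\lambda)=1-\sum_nw_n+\sum_nw_ne^{-\lambda t_n}.$$

For $w_n=1/N$ we have $q(2\lambda)\le Nq(\lambda)^2$. Suppose $\beta\le1/(40N)$. Then $q(8N)\le0.15/N$, so $q(16N)\le0.0225/N$. But $q(16N)\ge r(16N)-\beta>0.037/N$, a contradiction. Hence $\beta>1/(40N)$.

For general weights, put $n=N+2$, $\Lambda=7n$, and $\lambda_i=\Lambda e^{i/\sqrt n}$ for $1\le i\le n$. The Cauchy matrix $G=(1/(\lambda_i+\lambda_j))$ is positive definite, and Cauchy's determinant formula gives

$$(G^{-1})_{ii}=2\lambda_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\sqrt n}\le2\Lambda e^{\sqrt n}\exp\Big(4\sqrt n\int_0^\infty\ln\coth\frac x2\,dx\Big)\le2\Lambda e^{11\sqrt n}.$$

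Here the integral equals $\pi^2/4$. Bounding the norm of $G^{-1}$ by its trace shows that the least eigenvalue of $G$ is at least $e^{-11\sqrt n}/(2n\Lambda)$.

The matrix $(q(\lambda_i+\lambda_j))$ has rank at most $N+1<n$. Some entry of it therefore differs from the corresponding entry of $G$ by at least $e^{-11\sqrt n}/(2n^2\Lambda)$. Since $|r(\lambda)-1/\lambda|\le e^{-2\Lambda}/(2\Lambda)$ for $\lambda\ge2\Lambda$, we conclude that

$$\beta\ge\frac{e^{-11\sqrt n}}{28n^3}\ge e^{-C\sqrt N}.\qquad∎$$
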